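# Randomized vs. deterministic compact LP relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Carr and Lancia proved that an exponential-size LP relaxation has a compact formulation if and only if its separation problem is solved by a compact Linear Program. In this paper we show that the equivalence survives when the separating program is drawn at random, independently of the point to be separated, and makes errors of both kinds. It suffices that every infeasible point receive a valid cut with probability at least β, and that every feasible point be accepted with probability at least α, where α + β − 1 is at least inverse polynomial. The resulting formulation is exact. The threshold is sharp, since for α + β = 1 exponential size may be necessary. We prove similar results for random programs that only test membership, with constant error below 1/3, and for random programs that compute optimal values over a polytope.

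## 1 Introduction

An LP relaxation with exponentially many constraints can often be rewritten in polynomial size by adding variables. Martin [15] and Carr and Lancia [6] explained when this happens. If the separation problem is a small Linear Program, with the point to be separated in its objective function, then the dual of this program can take the place of the constraints. Theorem 1 of [6] states that the converse holds as well: compact separation and compact optimization are equivalent.

Later work has shown how delicate the hypothesis is. It cannot be relaxed to polynomial-time separation, since Rothvoß [19] proved that the matching polytope has no compact formulation. Even a simple combination of two Linear Programs leads outside the class. Kolman, Koreček and Tiwary [13] showed that, for rational polytopes with polynomially encoded vertices and polynomial-time optimization, the optimal value is always the difference of the values of two compact programs.

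In this work we show that the hypothesis can be relaxed in another direction: the separating program need not be correct. We let it be drawn from a distribution that does not depend on the point. It may overlook violated constraints, and it may produce invalid inequalities that cut off feasible points. Every program in the distribution may be wrong somewhere. We prove that an exact compact formulation exists as soon as the rate of true cuts exceeds the rate of false alarms by an inverse polynomial. The theorem of [6] is the case without errors.

The usual way to remove randomness is to take a majority vote over many samples. This was done by Adleman [1] for Boolean computation, and by Jukna [11] for dynamic programming. A vote, however, is not a linear constraint, and the points lying in most of a family of polyhedra need not form a convex set. Intersecting the samples keeps all of their invalid inequalities, while taking the convex hull keeps all of their infeasible points.

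We vote in two stages. The first evaluates Valiant's amplifying formula [20] by intersections and sums of cones. Evaluating a formula on convex sets is an idea of Fiorini, Huynh and Weltge [9], whose work is the closest to ours in method. Related uses of formulas appear in Hrubeš [10] and Bazzi et al. [4]. A formula needs order m² independent samples to reduce both errors to 2^(−m) [16]. Our second stage needs only O(m), which it couples by one system of linear equations. It draws on Kashin's splitting of Euclidean space [12] and on the neighborliness of random projections [7]. Note that our model differs from that of Faenza et al. [8], whose randomized protocols must compute each slack exactly in expectation.

## 2 Optimization and Separation

As in [6], we consider a relaxation

$$\text{(LP)}\qquad \min\{cx \mid x\in\mathbb R^n_+,\ a_ix\ge b_i \text{ for } i\in I_p\cup I_e\},$$

where $I_p$ is a polynomial and $I_e$ an exponential family of constraints. Let $P$ be its feasible region, assumed nonempty. Let $P_0$ be the polyhedron defined by $I_p$ and $x\ge0$. We put

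$$m=\lceil\log_2(1+|I_e|+\nu)\rceil,$$

where $\nu$ is the number of vertices and extreme rays of $P$. Since $\nu\le 2(|I_p|+|I_e|+n)^n$, the number $m$ is polynomial in $n$.

A *formulation* of a polyhedron is a linear system whose solution set projects onto it. Its *size* is the number of its inequalities. Equations and variables are not counted, since Gaussian elimination reduces their number to $O(n+\text{size})$. *Compact optimization* means that $P$ has a formulation of polynomial size.

A *separation program* is a Linear Program

$$\text{(SEP)}\qquad \min\{ax^*-b \mid (a,b)\in D\},$$

where the nonempty polyhedron $D$ is given by a formulation. The program *accepts* $x^*$ if its value is nonnegative, and *rejects* $x^*$ otherwise. It *cuts* $x^*$ if it has an optimal solution $(a,b)$ such that $ax^*<b$ and $ax\ge b$ is valid for $P$.

A *random* program is drawn from a fixed distribution with finite or countable support. We consider three conditions, with $\alpha,\beta\in[0,1]$ and *advantage* $\gamma\in(0,1]$.

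**(S) Separation.** A random separation program accepts each $x^*\in P$ with probability at least $\alpha$, and cuts each $x^*\in P_0\setminus P$ with probability at least $\beta$. Here $\alpha+\beta\ge1+\gamma$.

**(M) Membership.** A random separation program accepts each $x^*\in P$ with probability at least $\alpha$, and rejects each $x^*\in P_0\setminus P$ with probability at least $\beta$. Here $2\alpha+\beta\ge2+\gamma$.

**(O) Optimization.** $P$ is bounded, and a random polyhedron $Q\subseteq\mathbb R^n$ satisfies, for each objective $c$,

$$\Pr[\min_Q cx=\min_P cx]\ge\alpha,\qquad \Pr[\min_Q cx\ge\min_P cx]\ge\beta.$$

Here $\alpha+\beta\ge1+\gamma$.

Thus (S) and (O) allow any constant error probability below 1/2. Condition (M) asks nothing of the optimal solutions, and allows any constant error below 1/3.

**Theorem 1** *There is an absolute constant $\kappa$ with the following property. If (S), (M) or (O) holds with formulations of size at most $N$, then $P$ has a formulation of size at most*

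$$\kappa\,\gamma^{-3.3}\,m\,(N+1)+|I_p|+n. \tag{1}$$

*Consequently, compact optimization is possible if and only if (S) holds with $N$ and $1/\gamma$ polynomial in $n$. The same is true of (M) and, for bounded $P$, of (O).*

The proof rests on two lemmas. The first collects standard properties of random sign matrices. We write $y_T$ for the restriction of a vector $y$ to the index set $T$, and $\bar T$ for the complement of $T$.

**Lemma 1** *There is a constant $\delta\in(0,1)$ such that, for all large $r$, some $\pm1$ matrix $G$ with $r$ columns has the following property. For every set $T$ of at most $\delta r$ columns there are nonnegative vectors $u,w\in\mathbb R^r$, both zero on $T$, such that*

$$u \text{ is in the row space of } G,\qquad \sum_i u_i=1,\qquad G(w-\mathbf 1)=0 .$$

**Proof** Let $G$ have $k=\lfloor c_0r\rfloor$ rows and independent uniform signs, where $c_0>0$ is a small constant. We first show that, for a small enough $\delta$ and with probability $1-e^{-\Omega(r)}$,

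$$\|y_T\|_1\le\tfrac12\|y_{\bar T}\|_1\qquad\text{whenever } |T|\le\delta r, \tag{2}$$

for every $y$ in the row space of $G$ and every $y$ in its kernel.

For the row space we use the subgaussian Hoeffding inequality, nets and the operator norm bound, all found in [21, Chapters 2 and 4]. Fix a unit vector $\lambda$. The entries of $\lambda G$ are independent and subgaussian, with second moment 1 and fourth moment at most 3. Their mean absolute value therefore lies in $[1/\sqrt3,1]$. Hence $r/2\le\|\lambda G\|_1\le2r$, except with probability $2e^{-c_1r}$ for an absolute $c_1>0$.

For small $c_0$, this holds simultaneously on a $\frac1{10}$-net of the unit sphere with at most $21^k$ points. Approximating by the net, we get for all unit $\lambda$ first $\|\lambda G\|_1\le 20r/9$, and then $\|\lambda G\|_1\ge r/2-2r/9>r/4$. The operator norm of $G$ is at most $c_2\sqrt r$ with probability $1-e^{-\Omega(r)}$. So $\|(\lambda G)_T\|_1\le c_2\sqrt\delta\,r\le r/12$ for small $\delta$, which gives (2).

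For the kernel, let $s=\lfloor\delta r\rfloor$. By [3, Theorem 5.2], if $\delta$ is small, then with probability $1-e^{-\Omega(r)}$ every $y$ with at most $2s$ nonzero entries satisfies

$$\tfrac45k\|y\|_2^2\le\|Gy\|_2^2\le\tfrac65k\|y\|_2^2 .$$

By [5, Lemma 2.2], this implies $\|y_T\|_1\le\frac{\sqrt2}{4}\|y_{\bar T}\|_1$ on the kernel, which again gives (2).

Now change the signs of columns so that the first row of $G$ is $\mathbf 1$. This preserves (2). Let $E$ be either the row space or the kernel, so that (2) holds on $E^\perp$. We claim that $E$ meets the box

$$B=\{e \mid e_i=-1 \text{ for } i\in T,\ |e_i|\le\tfrac12 \text{ for } i\notin T\}.$$

Otherwise some $y\in E^\perp$ is strictly positive on $B$. But the minimum of $y$ on $B$ is $-\sum_{i\in T}y_i-\frac12\|y_{\bar T}\|_1$, which is at most 0 by (2).

With $e\in B$ in the kernel, take $w=\mathbf 1+e$. With $e\in B$ in the row space, take for $u$ the appropriate positive multiple of $\mathbf 1+e$. ∎

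The second lemma carries out the vote. All cones are convex and contain 0.

**Lemma 2** *Let $Z$ be a set of vectors of $\mathbb R^d$ and $\mathcal H$ a set of closed halfspaces with 0 on their boundary, where $|Z|+|\mathcal H|\le2^m$. Let $C$ be a random cone such that*

$$\Pr[z\in C]\ge p\quad(z\in Z),\qquad \Pr[C\subseteq H]\ge q\quad(H\in\mathcal H),$$

*where $p,q\in[0,1]$ and $p+q\ge1+\gamma$. Then $O(\gamma^{-3.3}m)$ independent samples of $C$, each used once and coupled only by linear equations, define a cone $C^*$ which, with probability at least $1-2^{-m}$, contains $Z$ and lies in every $H\in\mathcal H$.*

**Proof** *Centering.* Let $\varphi=(\sqrt5-1)/2$. Choose a rational $\tau$ within $\gamma/12$ of $\varphi-(1-q+\gamma/2)/3$, and note that $0<\tau<2/3$. Replace $C$ by the random cone that is a sample of $C$ with probability $1/3$, is $\mathbb R^d$ with probability $\tau$, and is $\{0\}$ otherwise. We now have

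$$\Pr[z\in C]\ge\varphi+\gamma/12,\qquad \Pr[C\not\subseteq H]\le\varphi-\gamma/12 .$$

*First stage.* From four independent samples form

$$C'=(C_1\cap C_2)+(C_3\cap C_4),$$

which requires only new variables and equations. Let $f(s)=2s^2-s^4$, an increasing function on $[0,1]$.

The cone $C'$ contains $z$ if both cones of some pair do. It can leave $H$ only if both cones of some pair do. Therefore

$$\Pr[z\in C']\ge f(\Pr[z\in C]),\qquad \Pr[C'\not\subseteq H]\le f(\Pr[C\not\subseteq H]).$$

We have $f(s)-s=s(1-s)(s^2+s-1)$, so iterating $f$ sends points above $\varphi$ to 1 and points below $\varphi$ to 0. Moreover,

$$f'(\varphi)=4\varphi^2>1.527>4^{1/3.3}.$$

Hence, in a fixed neighborhood of $\varphi$, each iteration multiplies the distance from $\varphi$ by at least $4^{1/3.3}$. After $3.3\log_4(1/\gamma)+O(1)$ iterations we obtain a random cone $K$, built from $O(\gamma^{-3.3})$ samples, with

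$$\Pr[z\notin K]\le\delta/2,\qquad \Pr[K\not\subseteq H]\le\delta/2 .$$

*Second stage.* Take independent copies $K_1,\dots,K_r$ of $K$ and the matrix $G$ of Lemma 1. Let $C^*$ consist of the vectors $z$ for which there are $z_i,y_j\in\mathbb R^d$ with

$$z=\sum_{i=1}^r z_i,\qquad z_i=\sum_j G_{ji}\,y_j,\qquad z_i\in K_i\quad(i=1,\dots,r). \tag{3}$$

By Hoeffding's inequality, a given $z\in Z$ or $H\in\mathcal H$ fails for more than $\delta r$ of the copies with probability at most $e^{-\delta^2r/2}$. So, for a suitable $r=O(m)$, with probability at least $1-2^{-m}$ this happens for none of them. Assume that this is the case.

Let $z\in Z$ and $T=\{i\mid z\notin K_i\}$. Take $u=\lambda G$ from Lemma 1. Then $y_j=\lambda_jz$ and $z_i=u_iz$ satisfy (3), so $z\in C^*$.

Let $H\in\mathcal H$ and $T=\{i\mid K_i\not\subseteq H\}$. Take $w$ from Lemma 1. Since $G(w-\mathbf 1)=0$, every solution of (3) has $z=\sum_iw_iz_i$. This is a nonnegative combination of vectors of $H$, so $C^*\subseteq H$. ∎

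**Proof of Theorem 1** (if:) For a nonempty polyhedron $Q=\{z\mid\exists y:\ Bz+B'y\ge g\}$, let

$$\widehat Q=\{(z,t)\mid t\ge0,\ \exists y:\ Bz+B'y\ge tg\},$$

with any equations homogenized in the same way. This adds one to the size. If $cz\ge c_0$ is valid for $Q$, then $cz\ge c_0t$ is valid for $\widehat Q$. The projection of $\widehat Q$ on the $z$-space is the closed conic hull of $Q$, which we denote by $\operatorname{cone}(Q)$.

*Conditions (S) and (M).* We vote in the space of inequalities. Let $L$ be the linear space of pairs $(a,b)$ such that $ax=b$ on $P$, and put $C=\operatorname{cone}(D)+L$.

Let $\mathcal H$ consist of the halfspaces $\{(a,b)\mid av\ge b\}$ for the vertices $v$ of $P$, and $\{(a,b)\mid a\rho\ge0\}$ for its extreme rays $\rho$. Their intersection is the cone of valid inequalities for $P$. Let $Z$ consist of the pairs $(a_i,b_i)$, $i\in I_e$, that define a nonempty facet of $P$ not defined by any constraint of $P_0$.

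If the program accepts $v$, then $C$ lies in the halfspace of $v$. If it accepts $v+k\rho$ for infinitely many integers $k>0$, then $C$ lies in the halfspace of $\rho$. If each event of a sequence has probability at least $\alpha$, then infinitely many of them occur with probability at least $\alpha$. Hence we may take $q=\alpha$.

Now fix $(a_i,b_i)\in Z$, with facet $F$. Choose a point $x_0$ in the relative interior of $F$, and a direction $h$ parallel to $\operatorname{aff}(P)$ with $a_ih<0$. Every constraint of $P_0$ is either tight on all of $P$ or strict at $x_0$. Therefore $x_k=x_0+h/k$ lies in $P_0\setminus P$ for all large $k$.

Since $F$ spans a hyperplane of $\operatorname{aff}(P)$, any pair $(a,b)$ with

$$ax=b\ \text{ on } F,\qquad ah<0 \tag{4}$$

is a positive multiple of $(a_i,b_i)$ modulo $L$. To prove that $(a_i,b_i)\in C$, it is thus enough to find such a pair in $\operatorname{cone}(D)$.

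Under (S), with probability at least $\beta$ the program cuts infinitely many $x_k$. As $D$ has finitely many faces, infinitely many of these points have the same optimal face. This face contains a pair $(a,b)$ that is valid for $P$, and $ax_k<b$ for all these $k$. In the limit $ax_0\le b$, and validity forces $ax_0=b$. A valid inequality that is tight at $x_0$ is tight on all of $F$, so (4) holds. Hence we may take $p=\beta$.

Under (M), we choose $x_0$ with more care. Fix a finite set of generators of $\operatorname{cone}(D)$ for each $D$ in the support. There are countably many generators in all, so we can choose $x_0$ such that every generator tight at $x_0$ is tight on $F$. With probability at least $\alpha+\beta-1$, the program accepts $x_0$ and rejects infinitely many $x_k$. One of its generators is then satisfied by $x_0$ and violated by infinitely many $x_k$. This generator is tight at $x_0$ and satisfies (4). Hence we may take $p=\alpha+\beta-1$.

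In both cases $p+q\ge1+\gamma$. Lemma 2 gives a cone $C^*$ of valid inequalities that contains $Z$ and has size $O(\gamma^{-3.3}m(N+1))$. It follows that

$$P=\{x\in P_0\cap\operatorname{aff}(P)\mid ax\ge b\ \text{ for all }(a,b)\in C^*\}.$$

We finish with the dualization of [6, 15]. Write $C^*=\{z\mid\exists y:\ Az+A'y\ge0\}$. By Farkas' lemma, $x$ satisfies all the inequalities of $C^*$ if and only if

$$(x,-1)=\lambda A,\qquad \lambda A'=0,\qquad \lambda\ge0$$

has a solution. Equations in the formulation of $C^*$ receive free multipliers, so the size is unchanged. Adding the constraints of $P_0$ and the equations of $\operatorname{aff}(P)$ gives (1).

*Condition (O).* We now vote in the space of points. Let $C=\widehat Q$, or $C=\{0\}$ if $Q$ is empty. Let $Z$ consist of the vectors $(v,1)$ for the vertices $v$ of $P$. Let $\mathcal H$ consist of the halfspaces $a_ix\ge b_it$, $i\in I_e$. Applying (O) to $c=a_i$ shows that we may take $q=\beta$.

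Fix a vertex $v$. The objectives uniquely minimized over $P$ at $v$ form a nonempty open set. If $v\notin Q$, then

$$\{c\mid \min_Qcx=cv\}\ \text{ has measure zero.} \tag{5}$$

Indeed, pick one point $x'$ in each minimal face of $Q$. The set in (5) is covered by the finitely many hyperplanes $c(x'-v)=0$.

As the support is countable, some objective in our open set avoids the sets (5) for all $Q$ that miss $v$. For this objective, a correct optimal value implies $v\in Q$. Hence we may take $p=\alpha$. Lemma 2 now gives $P=\{x\in P_0\mid(x,1)\in C^*\}$, and (1) follows.

(only if:) This direction is as in [6]. A compact formulation $Bx+B'y\ge g$ of $P$, with equations written as pairs of inequalities, gives the separation program with

$$D=\{(\lambda B,\lambda g)\mid \lambda\ge0,\ \lambda\mathbf 1\le1,\ \lambda B'=0\}.$$

By Farkas' lemma it satisfies (S) and (M) with $\alpha=\beta=1$. For (O), take $Q=P$. ∎

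Note that the construction never needs to know which samples are wrong. Suppose that the programs are rational and can be sampled in polynomial time, that $1/\gamma$ is polynomial, and that we are given $\alpha$, $\beta$, a polynomial bound on $m$, and rational equations for $\operatorname{aff}(P)$. Then the proof writes down a rational formulation in randomized polynomial time. With probability $1-e^{-\Omega(m)}$ it is exact for all objectives at once.

Note also that part (O) remains true for semidefinite formulations of compact convex sets $Q$, with size measured by the total order of the matrix inequalities. Lemma 2 applies to arbitrary cones, and a matrix inequality is homogenized in the same way as a linear one. Only (5) needs a new argument. The function $c\mapsto\min_Qc(x-v)$ is Lipschitz, so its gradient vanishes almost everywhere on its zero set. But the gradient, where it exists, is $x'-v$ for some $x'\in Q$, and this is nonzero when $v\notin Q$.

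## 3 Examples

### 3.1 Forbidden Vertices of the Cube

Our first example has errors of both kinds, and also shows that the threshold in Theorem 1 is sharp. It is a special case of the forbidden-vertices problem of Angulo et al. [2]. Let $X$ be a set of 0/1 vectors of even weight. Let $P_0=[0,1]^n$, and define $P_X$ by adding the constraints

$$d_v(x):=\sum_{j:\,v_j=0}x_j+\sum_{j:\,v_j=1}(1-x_j)\ge1\qquad v\in X. \tag{6}$$

The constraint of $v$ removes only the vertex $v$, and its hyperplane meets the edges at $v$ in their odd endpoints. Imposing the constraints one at a time, we see that $P_X=\operatorname{conv}(\{0,1\}^n\setminus X)$. For distinct even vectors we have $d_v+d_{v'}\ge2$ on the cube, so a point of $P_0$ violates the inequality of at most one even vector.

Consider a layered branching program with $N$ arcs that reads $v_1,\dots,v_n$ in order. At the cost of doubling it, we may assume that it accepts only even vectors. The coefficients of (6) are affine in $v$. Hence minimizing $d_v(x^*)-1$ over the accepted vectors is a shortest path problem, and its flow model is a separation program of size $O(N)$. If no vector is accepted, we take $D=\{(0,0)\}$.

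Suppose now that a random branching program recognizes $X$ with error at most $(1-\gamma)/2$ on every input. The separation program can err at $x^*$ only if the branching program errs on the one even vector whose inequality $x^*$ violates. So (S) holds, and $P_X$ has a formulation of size $O(\gamma^{-3.3}nN)$. Without an advantage, no such conclusion is possible.

**Theorem 2** *For every large $n$ there is a set $X$ such that every formulation of $P_X$ has size $\Omega(2^{n/2}/\sqrt{n\log n})$, although programs of size $O(n)$ achieve*

1. *the probabilities in (S), for any $\alpha,\beta\ge0$ with $\alpha+\beta=1$;*
2. *the probabilities in (O), for any $\alpha\le1/2$ and $\beta=1-\alpha$.*

**Proof** Rothvoß [18, proof of Theorem 4] shows that, for $s\le 2^n$, at most $2^{O(n^4+s^2n\log n)}$ of the 0/1 polytopes in $\mathbb R^n$ have a formulation of size $s$. There are $2^{2^{n-1}}$ distinct polytopes $P_X$, which gives the lower bound for one of them. The two remaining statements hold for every $X$.

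For the first, use with probability $\beta$ the separation program for all even vectors, and otherwise use $D=\{(0,0)\}$. The former cuts every point of $P_0\setminus P_X$, and the latter accepts every point.

For the second, let $Q$ be the cube with probability $\alpha$, and otherwise the convex hull of the odd vectors. The latter lies in $P_X$ and has a flow formulation of size $O(n)$. If an objective is minimized over the cube at a point of $P_X$, then the cube gives the correct value. Otherwise it has a unique minimizer $v\in X$, and a second-best vertex is found among the neighbors of $v$, which are odd. So one of the two polytopes is always correct, and the second never gives too small a value. ∎

A polynomial dependence on $1/\gamma$ is also unavoidable. Kwan, Sauermann and Zhao [14, Section 3] give polytopes with at most $M$ facets and dimension $M^{o(1)}$ whose formulations have size at least $M^{1-o(1)}$. Checking a single random facet satisfies (S) with $N=0$, $\alpha=1$ and $\gamma=\beta=1/M$. Since $m=M^{o(1)}$, the exponent 3.3 in (1) cannot be replaced by a number below 1.

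### 3.2 Non-bipartite Matching

Carr and Lancia conjectured that non-bipartite matching has no compact separation. This follows from the lower bound $2^{\Omega(k)}$ of [19] for the perfect matching polytope of $K_k$, with $k$ even. Let $I_p$ be the degree constraints and $I_e$ the odd-set constraints, so that $m=O(k\log k)$. Theorem 1 strengthens the conclusion: under (S), (M) or (O), we must have

$$(N+1)\,\gamma^{-3.3}\ge2^{\Omega(k)}.$$

By the note at the end of Section 2, and the exponential lower bound for semidefinite formulations in [17], the same holds for the semidefinite version of (O).

We also obtain a statement about a single program. For some constant $\varepsilon>0$ and all large $k$, every separation program of size at most $2^{\varepsilon k}$ has a point $x^*\in P_0$ on which it answers correctly for less than a fraction $\frac12+2^{-\varepsilon k}$ of the relabelings of the nodes. Otherwise, relabeling the nodes of the program at random would satisfy (S) and contradict the bound above.

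### 3.3 The Traveling Salesman Problem

The last argument used symmetry. For optimization, a worst-case lower bound can be turned into an average-case one without it.

**Theorem 3** *Let $P$ be bounded, and suppose that it has no formulation of size at most (1). Then there is a distribution of objectives $c$ such that every polyhedron $Q$ with a formulation of size at most $N$ satisfies*

$$\Pr_c[\min_Qcx=\min_Pcx]<(1+\gamma)/2 .$$

**Proof** Say that $Q$ passes the test of a vertex $v$ if $v\in Q$, and the test of $i\in I_e$ if $a_ix\ge b_i$ is valid for $Q$. There are finitely many tests, and hence finitely many patterns of results.

No random $Q$ of size at most $N$ passes every test with probability at least $(1+\gamma)/2$, since Lemma 2 would then give a formulation of size at most (1), as in case (O). By the minimax theorem, there is a random test that every such $Q$ passes with probability less than $(1+\gamma)/2$.

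Replace the test of $i$ by the objective $a_i$. Replace the test of $v$ by an objective drawn uniformly from a ball of objectives minimized over $P$ at $v$. By (5), a correct optimal value almost surely implies that the test is passed. ∎

The convex hull of the tours of $K_k$ needs size $2^{\Omega(k)}$ [19]. Its number of facets is at most exponential in a polynomial in $k$, as for every 0/1 polytope of polynomial dimension. So, for some $\varepsilon>0$ and all large $k$, there is one distribution of edge lengths on which every fixed Linear Program of size at most $2^{\varepsilon k}$, with the lengths as its objective, gives the optimal tour length with probability below $\frac12+2^{-\varepsilon k}$.

## 4 Conclusions

We have shown that the equivalence of compact separation and compact optimization tolerates random errors of both kinds, provided that the distribution does not depend on the point to be separated. Any inverse-polynomial advantage gives an exact compact formulation, and advantage zero does not.

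Two questions remain. For programs that only test membership, our proof stops at error 1/3, and we do not know what happens between 1/3 and 1/2. Also, the best exponent of $1/\gamma$ in (1) lies between 1 and 3.3, and we have not determined it.

## References

[1] L. Adleman, Two theorems on random polynomial time, *FOCS* (1978).

[2] G. Angulo, S. Ahmed, S. S. Dey and V. Kaibel, Forbidden vertices, *Math. Oper. Res.* 40 (2015).

[3] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, A simple proof of the restricted isometry property for random matrices, *Constr. Approx.* 28 (2008).

[4] A. Bazzi, S. Fiorini, S. Huang and O. Svensson, Small extended formulation for knapsack cover inequalities from monotone circuits, arXiv:1609.03737.

[5] E. J. Candès, The restricted isometry property and its implications for compressed sensing, *C. R. Math.* 346 (2008).

[6] R. D. Carr and G. Lancia, Compact vs. exponential-size LP relaxations, *Oper. Res. Lett.* 30 (2002).

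[7] D. L. Donoho and J. Tanner, Neighborliness of randomly projected simplices in high dimensions, *PNAS* 102 (2005).

[8] Y. Faenza, S. Fiorini, R. Grappe and H. R. Tiwary, Extended formulations, nonnegative factorizations, and randomized communication protocols, *Math. Program.* 153 (2015).

[9] S. Fiorini, T. Huynh and S. Weltge, Strengthening convex relaxations of 0/1-sets using Boolean formulas, arXiv:1711.01358.

[10] P. Hrubeš, On the nonnegative rank of distance matrices, *Inform. Process. Lett.* 112 (2012).

[11] S. Jukna, Coin flipping in dynamic programming is almost useless, *ACM Trans. Comput. Theory* 12 (2020).

[12] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977).

[13] P. Kolman, M. Koreček and H. R. Tiwary, Virtual extended formulations from efficient optimization, arXiv:2612.21167.

[14] M. Kwan, L. Sauermann and Y. Zhao, Extension complexity of low-dimensional polytopes, arXiv:2006.08836.

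[15] R. K. Martin, Using separation algorithms to generate mixed integer model reformulations, *Oper. Res. Lett.* 10 (1991).

[16] E. F. Moore and C. E. Shannon, Reliable circuits using less reliable relays, *J. Franklin Inst.* 262 (1956).

[17] OpenAI, Exponential PSD rank of positively shifted matching matrices, preprint (2026), github.com/openai/math.

[18] T. Rothvoß, Some 0/1 polytopes need exponential size extended formulations, *Math. Program.* 142 (2013); arXiv:1105.0036.

[19] T. Rothvoß, The matching polytope has exponential extension complexity, *J. ACM* 64 (2017).

[20] L. G. Valiant, Short monotone formulae for the majority function, *J. Algorithms* 5 (1984).

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
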